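# KNOWN-ERROR RATES FOR VARYING COEFFICIENT MODELS WITH UNKNOWN MEASUREMENT ERROR AND ROUGH DESIGNS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study varying coefficient models in which the covariate inside the coefficient functions has a classical error of unknown, possibly asymmetric, distribution. A second measurement is available, but it need only be conditionally unbiased. Suppose that the coefficients have Hölder smoothness $p>1$, and that the characteristic functions of the error and of the latent covariate have no zeros and decay at polynomial orders $\alpha>0$ and $\alpha_w\ge1$. Suppose also that the former has a bounded logarithmic derivative and that the design matrix is no rougher than the latent density. Under moment and rank conditions, we show that the minimax rate at a point is $n^{-p/(2\alpha+2\max\{p,\alpha_w\}+1)}$. The rate available with a known error distribution is therefore attainable exactly when $p\ge\alpha_w$, however large $\alpha$ is. If $p>\alpha_w$ and further regularity conditions hold, our undersmoothed estimator is asymptotically normal with the known-error normalisation. If the two errors are classical and i.i.d., $\alpha_w$ may be replaced by $\min\{\alpha,\alpha_w\}$, and the resulting rate is optimal for $p\ge3/2$ and $\alpha>1/2$.

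## 1. INTRODUCTION

In a varying coefficient model (Hastie and Tibshirani, 1993), the effect of regressors $X\in\mathbb R^k$ on an outcome $Y$ changes with a scalar covariate $W^*$:
$$Y=X^\top\beta(W^*)+U,\qquad E[U|X,W^*]=0.\tag{1.1}$$
Suppose that only $W=W^*+\epsilon$ is observed. If the distribution of $\epsilon$ is known and its characteristic function decays like $|t|^{-\alpha}$, a $p$-smooth $\beta$ can be estimated at the rate $n^{-p/(2p+2\alpha+1)}$. See Fan and Truong (1993) for $X=1$, and Theorem 1 of Dong, Otsu and Taylor (2019), henceforth DOT. We call this the *known-error rate*.

DOT also allow an unknown, asymmetric error distribution, given an independent repeated measurement $W^r$. When the characteristic function of $W^*$ decays like $|t|^{-\alpha_w}$, the bound in their Theorem 3 is at best
$$n^{-p/(2p+2\alpha+4\alpha_w+4)}.\tag{1.2}$$

This paper determines how much of this loss is necessary. We ask only that $W^r$ be conditionally unbiased for $W^*$, so it may be heteroskedastic or even binary. For $p>1$, $\alpha_w\ge1$ and the class of models defined in Section 4, the minimax rate is
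$$n^{-p/(2\alpha+2\max\{p,\alpha_w\}+1)}.\tag{1.3}$$
That class imposes moment and rank conditions, a bounded logarithmic derivative of the error characteristic function, and a design matrix no rougher than the density of $W^*$.

There is thus no loss in rate when $p\ge\alpha_w$, and this threshold does not involve $\alpha$. Roughness of the design helps. An exponential design, for example, has $\alpha_w=1$ and gives the known-error rate for all $p>1$ and $\alpha>0$. A weighted version of the estimator does the same for the uniform design, for errors such as the gamma and the asymmetric Laplace.

The closest results for regression are the following. Schennach (2004) introduced an estimator based on a conditionally unbiased second measurement, and obtained rates and asymptotic normality. To our knowledge, the minimax rate in that model has not been determined. Delaigle, Hall and Meister (2008) attain the known-error rate with symmetric errors when the latent density is *smoother* than the error density by half a derivative. They also note that, for density estimation, this rate is unattainable when the latent density is rougher than the error density. Kato and Sasaki (2019) construct confidence bands from a sample of the errors.

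For density estimation with asymmetric errors, the bounds of Li and Vuong (1998), which rest on Kotlarski's (1967) identity, have been improved by Comte and Kappus (2015), Kurisu and Otsu (2022a, 2022b) and Chen and Zhang (2025). Capitao-Miniconi, Gassiat and Lehéricy (2025) obtain logarithmic rates without assumptions on the error characteristic function. Comte and Kappus observed that Kotlarski's identity can improve on methods for symmetric errors when the latent density is rough.

The rate (1.3) does not follow from dividing one density-type deconvolution estimator by another. The latent density may jump, even at the point of interest, and we never estimate it. A rough design makes the error distribution easier to learn, but it also makes the regression estimator more sensitive to mistakes in that distribution. We show that these two effects cancel when $p\ge\alpha_w$.

Section 2 presents the estimator and its properties. Section 3 treats a classical second measurement and compares the result with DOT. Section 4 gives lower bounds, and Section 5 concludes. Proofs are in the appendices.

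## 2. CASE OF A CONDITIONALLY UNBIASED REPEATED MEASUREMENT

**2.1. Setup and estimator.** We wish to estimate $\beta(w^*)$ at a given point $w^*$. Write $g^{\rm ft}(t)=\int e^{itx}g(x)dx$ and $\langle t\rangle=1+|t|$, and let $c,C$ denote positive constants. Let $f$ be the density of $W^*$, and put
$$\varphi(t)=E[e^{it\epsilon}],\qquad \lambda=\varphi'/\varphi,\qquad M(x)=E[XX^\top|W^*=x]f(x).$$
We call $M$ the design matrix.

Let $V$ be an observable vector such that $\epsilon$ is independent of $(V,W^*)$ and
$$E[W^r-W^*|V,W^*,\epsilon]=0.\tag{2.1}$$
The leading choice is $V=1$, but functions of $(Y,X)$ may be added. Set
$$(D,A,B)=(W,\,(W-W^r)V,\,V),\qquad \psi(t)=E[Be^{itD}].$$
By (2.1), $E[Ae^{itD}]=E[\epsilon e^{it\epsilon}]E[Ve^{itW^*}]$. This gives a version of the identity used by Schennach (2004):
$$iE[Ae^{itD}]=\lambda(t)\psi(t).\tag{2.2}$$

Let $a_n$ be a bandwidth and $T=1/a_n$. Take disjoint subsamples $I_1,I_2,I_3$, each of size $N=\lfloor n/3\rfloor$. For a nonzero complex vector $z$, let $z^+=\bar z^\top/|z|^2$.

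*Step 1.* Let $\tilde\mu(t)$ and $\tilde\psi(t)$ be the averages of $iA_je^{itD_j}$ and $B_je^{itD_j}$ over $I_1$. Put $u=\tilde\psi^+$ and $\tilde\lambda=u\tilde\mu$.

*Step 2.* For $0\le t\le T$, estimate $1/\varphi(t)$ by
$$\hat h(t)=e^{-\int_0^t\tilde\lambda}\prod_{j\in I_2}\Big(1-\frac{\xi_j(t)}N\Big),\qquad \xi_j(t)=\int_0^tu(s)\{iA_j-\tilde\lambda(s)B_j\}e^{isD_j}ds,$$
and set $\hat h(-t)=\overline{\hat h(t)}$. This is a one-step correction on a fresh sample, in the spirit of Bickel (1982). We use a product in place of the exponential of an average because its conditional mean can be computed exactly. Similar products give unbiased estimators of exponentials in the simulation literature (Beskos *et al.*, 2006).

*Step 3.* We insert $\hat h$ in the local polynomial estimator of Delaigle, Fan and Carroll (2009). Let $K\ge0$ be a Schwartz function with $\int K=1$ and $K^{\rm ft}$ supported in $[-1,1]$. Put $K_l(x)=x^lK(x)$, $\chi_l(t)=K_l^{\rm ft}(-t)$ and
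$$\hat L_l(w)=\frac1{2\pi}\int e^{it(w-w^*)}\chi_l(a_nt)\hat h(t)dt.$$
Let $\ell$ be the largest integer strictly below $p$. For $l,q=0,\dots,\ell$, define the blocks
$$\hat S_{lq}=\frac1N\sum_{j\in I_3}X_jX_j^\top\hat L_{l+q}(W_j),\qquad \hat R_l=\frac1N\sum_{j\in I_3}X_jY_j\hat L_l(W_j).$$
The estimator $\hat\beta(w^*)$ is the first block of $\hat\theta=\hat S^{-1}\hat R$. It is set to zero if $\tilde\psi$ vanishes somewhere on $[0,T]$ or $\hat S$ is singular.

**2.2. Asymptotic properties.** The first two assumptions are common to the ordinary smooth and supersmooth cases.

**Assumption M.**

(1): The sample is i.i.d. and satisfies (1.1). The error $\epsilon$ is independent of $(Y,X,W^*)$, and $E[|\epsilon|+|X|^2+Y^2]\le C$.

(2): For some $p\ge1$, $\beta$ and its first $\ell$ derivatives are bounded by $C$, and $|\beta^{(\ell)}(x)-\beta^{(\ell)}(y)|\le C|x-y|^{p-\ell}$.

(3): $E[1+|X|^4+|X|^2Y^2\,|\,W^*=x]f(x)\le C$ for all $x$. The smallest eigenvalue of $M(x)$ is at least $c$ when $|x-w^*|\le c$.

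**Assumption R.**

(1): $\epsilon$ is independent of $(V,W^*)$, and (2.1) holds.

(2): $E[|A|^4+|B|^4+D^4]\le C$, and $E[(|A|^2+|B|^2)g(D)]\le C\int g$ for every $g\ge0$.

For $V=1$, Assumption R (2) holds if $f$ and $E[(W^r-W^*)^4|W^*,\epsilon]$ are bounded and $W^*$ and $\epsilon$ have finite fourth moments.

We first consider ordinary smooth errors. Let $\alpha>0$, $\kappa\ge1$ and $m=\min\{p,\kappa\}$.

**Assumption OS.**

(1): $|\varphi(t)|\ge c\langle t\rangle^{-\alpha}$ for all $t$.

(2): $|\psi(t)|\ge c(1+|\lambda(t)|)\langle t\rangle^{-\alpha-\kappa}$ for all $t$.

(3): $\int_{|t|\ge S}|M^{\rm ft}(t)|^2dt\le CS^{1-2m}$ for all $S\ge1$.

(4): $|\varphi(t)|\le C\langle t\rangle^{-\alpha}$ and $|\lambda(t)|\le C$ for all $t$.

(5): $E[(|X|^2+|X||Y|)^{2+\varsigma}|W^*=x]f(x)$ is bounded for some $\varsigma>0$. The smallest eigenvalue of $E[XX^\top U^2|W=w]f_W(w)$ is bounded away from zero on every bounded interval.

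If $V=1$, $\lambda$ is bounded and $|f^{\rm ft}(t)|\ge c\langle t\rangle^{-\alpha_w}$, then (1) implies (2) with $\kappa=\alpha_w$. The function $\lambda$ is bounded for gamma, bilateral gamma and asymmetric Laplace errors. Condition (3) holds if $|M^{\rm ft}(t)|\le C\langle t\rangle^{-m}$, so bounded variation of $M$ suffices when $\kappa=1$. Conditions (4) and (5) are needed only for the limit distribution.

**Theorem 1.** *Let $a_n\to0$ and $\eta_n=n^{-1/2}a_n^{-(\alpha+\kappa+1/2)}$.*

*(i): Suppose that Assumptions M, R and OS (1)-(3) hold, $\eta_n=O(1)$ and $\eta_na_n^{m-1}\to0$. Then*
$$|\hat\beta(w^*)-\beta(w^*)|^2=O_p\big(n^{-1}a_n^{-(1+2\alpha+2(\kappa-p)_+)}+a_n^{2p}\big),$$
*uniformly over distributions satisfying the assumptions with the same constants. In particular, if $p>1$ and $a_n\asymp n^{-1/(2\alpha+2\max\{p,\kappa\}+1)}$, then*
$$|\hat\beta(w^*)-\beta(w^*)|=O_p\big(n^{-p/(2\alpha+2\max\{p,\kappa\}+1)}\big).$$

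*(ii): Suppose that Assumptions M, R and OS (1)-(5) hold with $p>\kappa$. If $na_n^{1+2\alpha+2\kappa}\to\infty$ and $na_n^{1+2\alpha+2p}\to0$, then*
$$\sqrt{na_n^{1+2\alpha}}\;\Omega_n^{-1/2}\{\hat\beta(w^*)-\beta(w^*)\}\xrightarrow{d}N(0,I_k).$$
*The matrix $\Omega_n$ is defined in (A.6). For large $n$, its eigenvalues are bounded above and away from zero.*

When $p\ge\kappa$, the bound in (i) coincides with the bound in DOT's Theorem 1 for a known error distribution. The normalisation in (ii) is also the same as theirs, although the variance contains an extra term from estimating $\varphi$.

The mechanism is as follows. The error in the estimate of $\lambda(t)$ behaves like white noise of level $n^{-1/2}t^{\alpha+\kappa}$. Its leading effect on the estimating equations comes through the Fourier transform of $M(x)\{\beta(x)-\beta(w^*)\}/(x-w^*)$, which has size $t^{-m}$ on average. When $p\ge\kappa$, the powers of $\kappa$ cancel.

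Part (ii) permits inference without estimating $\Omega_n$. Compute the estimator on each of a fixed number of equal blocks of the data. The $t$-statistic of the block estimates of a coefficient then has a Student limit, as in Ibragimov and Müller (2010).

Assumption OS (2) with $V=1$ excludes zeros of $f^{\rm ft}$, and hence the uniform design. Such zeros can be avoided by moving off the real axis, a device used by Belomestny and Goldenshluger (2021) for zeros of a known error characteristic function. Let $\hat\beta_\tau$ be the estimator with $V=e^{\tau W}$ and with the $j$th summands of $\hat S$ and $\hat R$ multiplied by $e^{\tau W_j}$. Call $\tau$ *admissible* if $E[(1+\epsilon^4)(1+e^{4\tau\epsilon})]<\infty$ and
$$\varphi_\tau(t)=E[e^{(\tau+it)\epsilon}]/E[e^{\tau\epsilon}]$$
satisfies $|\varphi_\tau(t)|\ge c\langle t\rangle^{-\alpha}$ and $|\varphi_\tau'|\le C|\varphi_\tau|$. Every small $\tau$ is admissible for the three error families named above.

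**Corollary 1.** *Suppose that Assumption M holds with $p>1$, that (2.1) holds with $V=1$, and that $E[(W^r-W^*)^4|W^*,\epsilon]$ is bounded. Let $f$ vanish outside $[x_0,x_1]$ and be absolutely continuous on that interval, with $f(x_0)+f(x_1)>0$. Let $E[XX^\top|W^*=\cdot\,]$ have bounded variation there. If $a_n\asymp n^{-1/(2p+2\alpha+1)}$, then for all but countably many admissible $\tau$,*
$$|\hat\beta_\tau(w^*)-\beta(w^*)|=O_p\big(n^{-p/(2p+2\alpha+1)}\big).$$

In the supersmooth case, no smoothness of $M$ is needed.

**Assumption SS.** For some $c_1,\gamma>0$, both $1/|\varphi(t)|$ and $(1+|\lambda(t)|)/|\psi(t)|$ are at most $Ce^{c_1|t|^\gamma}$ for all $t$.

**Theorem 2.** *Under Assumptions M, R and SS, with $a_n=\{\log n/(4c_1)\}^{-1/\gamma}$,*
$$|\hat\beta(w^*)-\beta(w^*)|=O_p\big((\log n)^{-p/\gamma}\big).$$

## 3. CASE OF A CLASSICAL REPEATED MEASUREMENT

**3.1. Setup and estimator.** If the second error is also classical, $\lambda$ can be learned from the difference of the two measurements, as in Evdokimov and White (2012).

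**Assumption R'.** $W^r=W^*+\epsilon^r$, where $W^*,\epsilon,\epsilon^r$ are mutually independent with fourth moments at most $C$, and $E[\epsilon^r]=0$. The errors have densities, and $(1+x^2)f_\epsilon(x)$ and $f_{\epsilon^r}(x)$ have $L^2$ norms at most $C$.

Take $N=\lfloor n/5\rfloor$. Pair each unit of $I_1$ and $I_2$ with a separate, otherwise unused observation, whose second measurement we denote by $W^r_\circ$. The estimator is that of Section 2.1, with
$$(D,A,B)=(W-W^r,\;W-W^r_\circ,\;1),\qquad \psi(t)=\varphi(t)f_{\epsilon^r}^{\rm ft}(-t).\tag{3.1}$$

**3.2. Asymptotic properties.**

**Theorem 3.** *Theorems 1 and 2 hold for the choice (3.1), with Assumption R' in place of Assumption R. If Assumption OS (1) holds, $\lambda$ is bounded and $|f_{\epsilon^r}^{\rm ft}(t)|\ge c\langle t\rangle^{-\alpha_r}$, then Assumption OS (2) holds with $\kappa=\max\{\alpha_r,1\}$. No lower bound on $|f^{\rm ft}|$ is required.*

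Now consider the setting of DOT's Theorem 3. The errors are i.i.d. and $M$ has $p$ integrable derivatives, so Assumption OS (3) holds for every $\kappa$. Suppose in addition that $p>1$, that $\lambda$ is bounded, and that our moment and rank conditions hold. Both choices of $(D,A,B)$ are then available, and the better one gives the rate
$$n^{-p/(2\alpha+2\max\{p,\,\min(\alpha,\alpha_w)\}+1)}.\tag{3.2}$$
This is always polynomially faster than (1.2). For $p=\alpha=2$ and $\alpha_w=4$, for instance, $n^{-1/14}$ improves to the known-error rate $n^{-2/9}$.

## 4. LOWER BOUNDS

Fix $p\ge1$, $\alpha>0$ and $\alpha_w\ge1$. Let $\mathcal P$ be the set of distributions satisfying Assumption M, Assumption R with $V=1$, Assumptions OS (1) and (4), and
$$c\langle t\rangle^{-\alpha_w}\le|f^{\rm ft}(t)|\le C\langle t\rangle^{-\alpha_w},\qquad |M^{\rm ft}(t)|\le C\langle t\rangle^{-\alpha_w}.$$
Let $\mathcal P_{\rm iid}$ be the subset on which Assumption R' holds and $\epsilon^r$ has the same distribution as $\epsilon$. The constants defining these classes are fixed, with $c$ small enough and $C$ large enough.

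**Theorem 4.** *Consider either of the following cases.*

*(i): $\mathcal Q=\mathcal P$ and $\kappa=\alpha_w$.*

*(ii): $\mathcal Q=\mathcal P_{\rm iid}$ and $\kappa=\min\{\alpha,\alpha_w\}$, where $\alpha>1/2$, and either $\kappa\le p$ or $\kappa>3/2$.*

*Then there is $c_0>0$ such that, for all large $n$,*
$$\inf_{\check\beta}\sup_{P\in\mathcal Q}P\Big(|\check\beta-\beta(w^*)|\ge c_0n^{-p/(2\alpha+2\max\{p,\kappa\}+1)}\Big)\ge\frac14,$$
*where the infimum is over all estimators based on $n$ observations of $(Y,X,W,W^r)$.*

Together with Theorems 1 and 3, this shows that for $p>1$ the minimax rate in probability is (1.3) over $\mathcal P$, and is (3.2) over $\mathcal P_{\rm iid}$ in case (ii). The last condition in (ii) is automatic when $p\ge3/2$.

## 5. CONCLUSION

Over the class $\mathcal P$ with $p>1$, one conditionally unbiased repeated measurement suffices for the known-error rate exactly when the design is no smoother than the coefficient functions. Otherwise there is a loss, and Theorem 4 shows that our estimator loses no more than necessary.

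Several questions remain open. Our tuning choices depend on the smoothness parameters, and we have not studied adaptation or finite sample performance. Sample splitting affects constants, so we make no claim of efficiency. The limit distribution is established only for $p>\kappa$.

## APPENDIX A. PROOFS FOR SECTION 2

**Notation.** Translating $W^*$, $W$ and $W^r$, we take $w^*=0$. Write $a=a_n$ and $r=\varphi\hat h$. Let $b(t)=\langle t\rangle^{\alpha+\kappa}$ under Assumption OS and $b(t)=e^{c_1|t|^\gamma}$ under Assumption SS. Put $\eta=b(T)(T/N)^{1/2}$. For integrable $g$ on $[0,T]$, define
$$H_g(s)=\int_s^Tg(t)dt,\qquad \sigma(g)^2=\frac1N\int_0^T|H_g|^2b^2.$$

Let $L_l$ be $\hat L_l$ with $1/\varphi$ in place of $\hat h$. Let $\theta$ have blocks $\theta_q=a^q\beta^{(q)}(0)/q!$. For $l,q=0,\dots,\ell$, define $Z_j$, $G$ and $S_n$ by their blocks:
$$Z_{j,l}=X_j\Big\{Y_jL_l(W_j)-\sum_qL_{l+q}(W_j)X_j^\top\theta_q\Big\},$$
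$$G_l(t)=\chi_l(at)(M\beta)^{\rm ft}(t)-\sum_q\chi_{l+q}(at)M^{\rm ft}(t)\theta_q,\qquad S_{n,lq}=\int K_{l+q}(x)M(ax)dx.$$
Let $\hat Z_j$ be $Z_j$ with $\hat L$ in place of $L$, so that $\hat\theta-\theta=\hat S^{-1}N^{-1}\sum_{I_3}\hat Z_j$. For $j\in I_2$, put
$$\tilde Z_j=-\frac1\pi{\rm Re}\int_0^TH_G(s)\,\psi(s)^+\{iA_j-\lambda(s)B_j\}e^{isD_j}ds.$$
Finally, let $\bar\beta(x)=\{\beta(x)-\beta(0)\}/x$, $F=(M\bar\beta)^{\rm ft}$ and $F_*=|F|+|M^{\rm ft}|$, and set
$$v_n=(T/N)^{1/2}\sup_{|t|\le T}|\varphi(t)|^{-1},\qquad s_n^2=\frac1N\int_0^TF_*^2b^2.$$

**A.1. Proof of Theorem 1 (i).** Here $\eta\asymp\eta_n$. Since $\eta=O(1)$ and $\kappa\ge1$, we have $T^3=O(N)$, so Lemma 1 in Appendix C applies. Independence of $\epsilon$ and Assumption M give
$$E[XX^\top e^{itW}]=M^{\rm ft}(t)\varphi(t),\qquad E[XYe^{itW}]=(M\beta)^{\rm ft}(t)\varphi(t),\tag{A.1}$$
$$E[(|X|^4+|X|^2Y^2)g(W)]\le C\int g\qquad\text{for all }g\ge0.\tag{A.2}$$

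*Sampling error in Step 3.* By Plancherel's identity and Lemma 1 (ii),
$$N^{-1}\int L_l^2\le Cv_n^2,\qquad N^{-1}\int(\hat L_l-L_l)^2=O_p(\eta^2v_n^2).$$
Condition on $I_1$ and $I_2$, and use (A.2). The centred averages of $Z_j$ and of the summands of $\hat S$ are $O_p(v_n)$. The centred average of $\hat Z_j-Z_j$ is $O_p(\eta v_n)$.

*Conditional means.* By (A.1),
$$E[\hat Z_j|I_1,I_2]=E[Z_j]+\frac1\pi{\rm Re}\int_0^TG(r-1),$$
$$E[\hat S_{lq}|I_1,I_2]=S_{n,lq}+\frac1\pi{\rm Re}\int_0^T\chi_{l+q}(at)M^{\rm ft}(t)\{r(t)-1\}dt.$$
Since $M$ is bounded, Taylor's theorem gives
$$E[Z_{j,l}]=\int K_l(x)M(ax)\Big\{\beta(ax)-\sum_q\theta_qx^q\Big\}dx=O(a^p).$$

*Sensitivity to Step 2.* The functions $M\bar\beta$ and $xM\bar\beta$ are integrable, and $F'=i(M\{\beta-\beta(0)\})^{\rm ft}$. Hence
$$G_l(t)=-i\chi_l(at)F'(t)-\sum_{q\ge1}\chi_{l+q}(at)M^{\rm ft}(t)\theta_q.$$
Integrate the first term by parts, using $\chi_l(1)=0$, and use $|\theta_q|\le Ca$ for $q\ge1$. This gives
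$$|H_G(s)|\le CF_*(s)+Ca\int_s^TF_*.$$
Because $b$ is nondecreasing, $b(s)\int_s^TF_*\le\int_0^TF_*b\le(TN)^{1/2}s_n$. Therefore
$$\sigma(G)\le Cs_n,\qquad \sigma\big(\chi_l(a\,\cdot)M^{\rm ft}\big)\le CTs_n.\tag{A.3}$$

*Expansion.* Combining these bounds with Lemma 1 (i) yields
$$\hat S=S_n+O_p(v_n+Ts_n),\tag{A.4}$$
$$\hat S(\hat\theta-\theta)=\frac1N\sum_{I_3}(Z_j-E[Z_j])+\frac1N\sum_{I_2}\tilde Z_j+O(a^p)+O_p\big(\eta(v_n+s_n)\big).\tag{A.5}$$
The two averages in (A.5) are independent and have mean zero. Their variances are $O(v_n^2)$ and $O(s_n^2)$.

The matrix $S_n$ is bounded. For a vector $z$ with blocks $z_l$ and for small $a$, Assumption M (3) gives
$$z^\top S_nz\ge c\int_{-1}^1K(x)\Big|\sum_lz_lx^l\Big|^2dx\ge c'|z|^2.$$
The last inequality holds because $K$ is analytic and hence positive almost everywhere.

It remains to bound $v_n$ and $s_n$. Assumption OS (1) gives $v_n\le C\eta a^\kappa$. The function $F_*$ is bounded. By Assumption OS (3) and Lemma 2, summation over dyadic intervals gives
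$$\int_0^TF_*^2b^2\le CT^{2\alpha+2\kappa+1-2m}.$$
Thus $s_n\le C\eta a^m$. It follows that $\hat S-S_n=o_p(1)$ and $|\hat\theta-\theta|=O_p(a^p+\eta a^m)$, which is the stated bound. Every constant depends only on $K$ and the constants in the assumptions, so the bound is uniform.

For the particular bandwidth in the theorem, $\eta\asymp a^{(p-\kappa)_+}$. If $p>1$, then either $m>1$ or $\kappa=1<p$. In both cases $\eta a^{m-1}\to0$. ∎

**A.2. Proof of Theorem 1 (ii).** Now $m=\kappa$ and $\eta\to0$. Also $v_n\asymp N^{-1/2}T^{\alpha+1/2}$, $s_n=O(v_n)$ and $a^p=o(v_n)$. Let $J^\top$ select the first block. By (A.4) and (A.5), $\hat\beta(0)-\beta(0)$ equals $J^\top S_n^{-1}$ times the sum of the two averages in (A.5), plus $o_p(v_n)$. Define
$$\Omega_n=\frac nN\,a^{1+2\alpha}J^\top S_n^{-1}\{{\rm Var}(Z_j)+{\rm Var}(\tilde Z_j)\}S_n^{-1}J.\tag{A.6}$$
This matrix is bounded, by the variance bounds following (A.5).

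For the lower bound, let $z=S_n^{-1}Jz_0$ with $|z_0|=1$, so that $|z|\asymp1$. Put $L_z=\sum_lz_lL_l$. Then $z^\top Z_j$ is $U_jX_j^\top L_z(W_j)$ plus a function of $(X_j,W_j^*,\epsilon_j)$. Since $E[U|X,W^*,\epsilon]=0$, Assumption OS (5) gives, for each fixed $R$,
$${\rm Var}(z^\top Z_j)\ge E[U^2\{X^\top L_z(W)\}^2]\ge c_R\int_{-R}^R|L_z|^2.$$
The $\chi_l$ are linearly independent. Plancherel's identity and Assumption OS (4) therefore give
$$\int|L_z|^2\ge cT^{2\alpha+1}\int\Big|\sum_lz_l\chi_l(t)\Big|^2|t|^{2\alpha}dt\ge c'T^{2\alpha+1}.$$
Since $\lambda$ is bounded, $|\{\chi_l(at)/\varphi(t)\}'|\le CT^\alpha$, and so $\int w^2|L_z(w)|^2dw\le CT^{2\alpha+1}$. Taking $R$ large shows that ${\rm Var}(z^\top Z_j)\ge cT^{2\alpha+1}$. This bounds the eigenvalues of $\Omega_n$ from below.

We finally check Lyapunov's condition for each average. Since $\sup|L_l|\le CT^{\alpha+1}$,
$$E|Z_j|^{2+\varsigma}\le CT^{2\alpha+1+\varsigma(\alpha+1)}.$$
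The corresponding Lyapunov ratio is $O((T/N)^{\varsigma/2})$. By the Cauchy-Schwarz inequality and (A.3),
$$|\tilde Z_j|\le C(|A_j|+|B_j|)\int_0^T|H_G|b\le C(|A_j|+|B_j|)T^{\alpha+1}.$$
The ratio based on fourth moments is therefore $O(T^2/N)$. Both ratios vanish because $T^3=O(N)$. The Lindeberg-Feller theorem and the Cramér-Wold device complete the proof. ∎

**A.3. Proof of Corollary 1.** With the weight $e^{\tau W}$ inside the expectations, (A.1) holds with $\varphi_\tau$ in place of $\varphi$ and
$$M_\tau(x)=E[e^{\tau\epsilon}]e^{\tau x}M(x)$$
in place of $M$. Since $W^*$ is bounded, (A.2) holds with the weight $e^{2\tau W}$, and Assumption R (2) holds for $V=e^{\tau W}$. The argument for (2.2) gives that identity with $\lambda=\varphi_\tau'/\varphi_\tau$.

The matrix $M_\tau$ is bounded, integrable and uniformly positive definite near $w^*$. It has bounded variation, so Assumption OS (3) holds with $m=1$. Apart from Assumption M (2) and Assumptions OS (1)-(2), Section A.1 uses no other property of the model. It therefore suffices to verify Assumption OS (2) with $\kappa=1$.

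We have $\psi(t)=E[e^{\tau\epsilon}]\varphi_\tau(t)I(\tau+it)$, where $I(z)=\int e^{zx}f(x)dx$ is entire and not identically zero. Exclude the countably many real parts of its zeros. Exclude also the value of $\tau$, if any, for which $f(x_1)e^{\tau x_1}=f(x_0)e^{\tau x_0}$. Integration by parts gives
$$zI(z)=f(x_1)e^{zx_1}-f(x_0)e^{zx_0}-\int_{x_0}^{x_1}e^{zx}f'(x)dx.$$
By the Riemann-Lebesgue lemma, $\liminf_{|t|\to\infty}|t\,I(\tau+it)|>0$. As $I(\tau+it)$ is continuous and never zero, $|I(\tau+it)|\ge c\langle t\rangle^{-1}$. ∎

**A.4. Proof of Theorem 2.** Here $T$ is a power of $\log n$ and $b(T)=n^{1/4}$, so Lemma 1 applies and $T\eta\to0$. The derivation of (A.4) and (A.5) did not otherwise use Assumption OS. Assumption SS gives $v_n=O(\eta)$, and boundedness of $F_*$ gives $s_n=O(\eta)$. Hence $|\hat\theta-\theta|=O_p(a^p+\eta)=O_p(a^p)$. ∎

## APPENDIX B. PROOFS FOR SECTIONS 3 AND 4

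**B.1. Proof of Theorem 3.** The variable $W^*-W^r_\circ$ has mean zero and is independent of $(\epsilon,\epsilon^r)$. Hence
$$iE[Ae^{itD}]=iE[\epsilon e^{it\epsilon}]f_{\epsilon^r}^{\rm ft}(-t)=\lambda(t)\psi(t),$$
which is (2.2). For $g\ge0$, the Cauchy-Schwarz inequality gives
$$E[(1+A^2)g(D)]\le CE[(1+\epsilon^2)g(\epsilon-\epsilon^r)]\le C\|(1+x^2)f_\epsilon\|_2\|f_{\epsilon^r}\|_2\int g.$$
The fourth moments are bounded, so Assumption R (2) holds. The proofs of Theorems 1 and 2 use Assumption R only through these two facts. The claim about $\kappa$ follows from (3.1). ∎

**B.2. Proof of Theorem 4.** We use Le Cam's two-point argument. If two models have $\chi^2$ divergence at most $1/(2n)$, Pinsker's inequality bounds the total variation distance between the sample distributions by $1/2$. Under one of the models, any estimator then errs by at least half their separation with probability at least $1/4$.

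In this proof, $T$ is a large parameter and $\vartheta>0$ is a small constant. By translation, take $w^*=1$.

*Baseline.* For $J=6,8$, let $\rho_J$ be the convolution of the standard normal density with the density proportional to $\{\sin(x/J)/x\}^J$. Then $\rho_J(x)\asymp\langle x\rangle^{-J}$. Its Fourier transform is nonnegative, is supported in $[-1,1]$, and has $J-2$ bounded derivatives. Define
$$f^{\rm ft}(t)=\tfrac12\rho_8^{\rm ft}(t)+\frac{(1+t^2)^{-(\alpha_w-1)/2}}{2(1-it)},\qquad \varphi(t)=\tfrac12\rho_6^{\rm ft}(t)+\tfrac12(1+t^2)^{-\alpha/2}.$$
The function $(1+t^2)^{-\alpha/2}$ is the characteristic function of a difference of two independent gamma variables. If $\alpha<1$, its density is at least $c|x|^{\alpha-1}$ for $|x|\le1$.

The density $f$ is bounded, because its second component is a convolution with the exponential density. It is smooth away from zero. Both $f^{\rm ft}$ and $\varphi$ have positive real parts, and their moduli have exact orders $\langle t\rangle^{-\alpha_w}$ and $\langle t\rangle^{-\alpha}$. The same upper bounds hold for their first six and first three derivatives, respectively.

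Let $W^r=W^*+\epsilon^r$, and let $\varphi_r$ be the characteristic function of $\epsilon^r$. In case (i), take $\varphi_r=\rho_6^{\rm ft}$ and put $w_r=1_{[-1,1]}$. In case (ii), take $\varphi_r=\varphi$ and put $w_r(t)=\langle t\rangle^{-\alpha}$. Then $\varphi_r$ and its first three derivatives are bounded by $Cw_r$.

Let $X$ consist of a constant followed by independent random signs, so that $M=fI_k$. Let $\beta=(\beta_0,0,\dots,0)^\top$ with $|\beta_0|\le1/2$, and let $Y\in\{-1,1\}$ have conditional mean $\beta_0(W^*)$. Take $X$, $\epsilon$, $\epsilon^r$ and $(Y,W^*)$ mutually independent. These models belong to $\mathcal Q$ whenever $\beta_0$ satisfies Assumption M (2).

The density $\pi_y$ of $(W,W^r)$ on $\{Y=y\}$ satisfies $\pi_y(w,w')\ge c\langle w\rangle^{-6}\langle w'\rangle^{-6}$, and
$$\pi_y^{\rm ft}(s,t)=\tfrac12(f+yf\beta_0)^{\rm ft}(s+t)\varphi(s)\varphi_r(t).$$
By Plancherel's identity, any other model of this form, with densities $\pi_y^1$, satisfies
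$$\chi^2\le C\sum_y\sum_{j,l\le3}\iint\big|\partial_s^j\partial_t^l(\pi^1_y-\pi_y)^{\rm ft}\big|^2ds\,dt.\tag{B.1}$$

*The case $\kappa\le p$.* Choose an integer $J\ge\alpha$ and $h\in C_c^\infty(-\frac12,\frac12)$ with $h^{(J)}(0)=1$. Compare $\beta_0=0$ with
$$\beta_0(x)=\vartheta T^{-p}h^{(J)}(T(x-1)),$$
and put $g=f\beta_0$ for the latter. Since $f$ is smooth near $1$, integrating by parts $J$ times gives
$$|\partial^jg^{\rm ft}(u)|\le CT^{-p-1-J}\langle u\rangle^J,\qquad j\le6.$$
Also $\|\partial^jg^{\rm ft}\|_2^2\le CT^{-2p-1}$. In both cases (i) and (ii),
$$\int\langle u-t\rangle^{-2\alpha}w_r(t)^2dt\le C\langle u\rangle^{-2\alpha}.$$
Use the pointwise bound on $g^{\rm ft}$ for $|u|\le T$ and the $L^2$ bound for $|u|>T$. Then (B.1) gives $\chi^2\le CT^{-2p-2\alpha-1}$. The separation at $w^*$ is $\vartheta T^{-p}$. Taking $T$ to be a large multiple of $n^{1/(2p+2\alpha+1)}$ proves the claim.

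*The case $\kappa>p$.* Let $\Theta$ be smooth and odd, equal to zero for $|t|\le1/4$ and $|t|\ge2$, and equal to one on $[1/2,3/2]$. Put $\Phi(t)=\exp\{i\vartheta\Theta(t/T)\}$.

The first model is the baseline with $\beta_0(x)=\vartheta T^{-p}\sin(T(x-1))$. The second has characteristic functions $f^{\rm ft}\Phi$, $\varphi/\Phi$ and $\varphi_r/\Phi$, and
$$\beta_0(x)=\vartheta T^{-p}\sin(T(x-1)-\vartheta).$$
In case (i), $\varphi_r/\Phi=\varphi_r$ for large $T$. The separation at $w^*$ is $\vartheta T^{-p}\sin\vartheta$.

We check that the second model belongs to $\mathcal Q$. Let $\alpha_*$ stand for $\alpha_w$ or $\alpha$, as appropriate. The change in each characteristic function is supported in $T/4\le|t|\le2T$, and its $j$th derivative is $O(\vartheta T^{-\alpha_*-j})$. The change in the density is therefore real, integrates to zero, and is bounded by
$$C\vartheta T^{1-\alpha_*}\langle Tx\rangle^{-8}.$$
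This is at most $C\vartheta\langle x\rangle^{-8}$ if $\alpha_*\ge1$ or $|x|>1$, and at most $C\vartheta|x|^{\alpha_*-1}$ otherwise. For small $\vartheta$, each new density thus lies between $1/2$ and $3/2$ times the old one. The means and the moduli of the characteristic functions are unchanged, and $\Phi'/\Phi$ is bounded. Membership in $\mathcal Q$ follows.

Expanding the sine into exponentials gives
$$(\pi_y^1-\pi_y)^{\rm ft}(s,t)=\sum_{\omega\in\{0,T,-T\}}c_{y,\omega}\,f^{\rm ft}(u)\varphi(s)\varphi_r(t)\Psi_\omega(s,t),$$
where $u=s+t+\omega$, $c_{y,0}=1/2$, $|c_{y,\pm T}|\le T^{-p}\le T^{-1}$, and
$$\Psi_\omega(s,t)=\frac{\Phi(u)}{\Phi(s)\Phi(t)\Phi(\omega)}-1.$$
We use two properties of $\Psi_\omega$.

First, it vanishes whenever two of $|s|,|t|,|u|$ are at most $T/8$. Indeed, $\Phi$ is constant within distance $T/4$ of each of $0,T,-T$, and $\Phi(-t)=1/\Phi(t)$.

Second, $c_{y,\omega}\Psi_\omega$ and its derivatives of order at most six are bounded by $C\langle z\rangle/T$, where $z$ is any one of $s,t,u$. For $\omega=\pm T$, this follows from the size of $c_{y,\omega}$. For $\omega=0$, it holds because $\Theta$ is odd and Lipschitz, and each derivative contributes a factor $1/T$.

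The right side of (B.1) is therefore bounded by a sum of terms
$$CT^{-2}\iint\langle u\rangle^{-2\alpha_w}\langle s\rangle^{-2\alpha}w_r(t)^2\langle z\rangle^2\,ds\,dt.$$
Each integral is over a region where two of the variables exceed $T/8$ in absolute value, and $z$ is the third.

On the region $|s|,|u|>T/8$, bound $\langle s\rangle^{-2\alpha}$ by $CT^{-2\alpha}$ and integrate over $(u,t)$. The result is at most
$$CT^{-1-2\alpha-2\alpha_w}\int\langle t\rangle^2w_r(t)^2dt.$$
In case (i), the last integral is finite and no other region contributes.

In case (ii), $\kappa>p$ implies $\alpha,\alpha_w>3/2$, so the integral is again finite. The region $|t|,|u|>T/8$ is symmetric to the first. The region $|s|,|t|>T/8$ contributes at most
$$CT^{-1-4\alpha}\int\langle u\rangle^{2-2\alpha_w}du\le CT^{-1-4\alpha}.$$
In both cases, $\chi^2\le CT^{-2\alpha-2\kappa-1}$. Taking $T$ to be a large multiple of $n^{1/(2\alpha+2\kappa+1)}$ completes the proof. ∎

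## APPENDIX C. LEMMAS

**Lemma 1.** *Suppose that (2.2) and Assumption R (2) hold. Let $b\ge1$ be nondecreasing on $[0,\infty)$, with $|\psi|\ge c(1+|\lambda|)/b$. Suppose that $T\to\infty$, $T^2=O(N)$ and $\eta=O(1)$.*

*(i): For deterministic integrable $g=g_n$,*
$$\int_0^Tg(r-1)=-\frac1N\sum_{j\in I_2}\int_0^TH_g(s)\psi(s)^+\{iA_j-\lambda(s)B_j\}e^{isD_j}ds+O_p(\eta\,\sigma(g)).$$
*The leading term has mean zero and second moment at most $C\sigma(g)^2$.*

*(ii): $\int_0^T|r-1|^2=O_p(T\eta^2)$.*

*Proof.* We argue entry by entry, so $g$ may be taken scalar. Assumption R (2) and Plancherel's identity imply that, for row-vector functions $g_1,g_2$,
$$E\Big|\int_0^T\{g_1(s)A+g_2(s)B\}e^{isD}ds\Big|^2\le C\int_0^T(|g_1|^2+|g_2|^2).\tag{C.1}$$
Together with (2.2), this proves the assertion about the leading term. Note also that $\int_0^Tb^2\le N\eta^2$.

*Step 1: the pilot estimator.* Let $\Delta=(\tilde\mu-\lambda\psi,\tilde\psi-\psi)$ and $\delta=|\Delta|$. The moment conditions give $E[\delta(t)^4]\le CN^{-2}$ and $E|\Delta'(t)|^2\le CN^{-1}$. Moreover,
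$$\sup_{[0,T]}\delta^3\le T^{-1}\int_0^T\delta^3+3\int_0^T\delta^2|\Delta'|,$$
and the right side has expectation $O(TN^{-3/2})$. Hence
$$\delta_*=\sup_{[0,T]}b\delta=O_p(\eta T^{-1/6})=o_p(1).$$
We work on the event $\{\delta_*\le c/2\}$, whose probability tends to one. On this event $|\tilde\psi|\ge|\psi|/2$. We have
$$\tilde\lambda-\lambda=u\{(\tilde\mu-\lambda\psi)-\lambda(\tilde\psi-\psi)\},\qquad 1-u\psi=u(\tilde\psi-\psi),\qquad |u-\psi^+|=\frac{|\tilde\psi-\psi|}{|\tilde\psi||\psi|}.$$
Consequently,
$$\max\{|\tilde\lambda-\lambda|,|1-u\psi|\}\le2b\delta/c\le1,\qquad |u|(1+|\tilde\lambda|)\le Cb,\tag{C.2}$$
$$|u-\psi^+|+|u\tilde\lambda-\psi^+\lambda|\le C\delta_*b.\tag{C.3}$$

*Step 2: orthogonal expansion.* Write $E_1$ for expectation given $I_1$, and label the units of $I_2$ by $1,\dots,N$. By (2.2),
$$\nu(t)=E_1[\xi_j(t)]=\int_0^t(\lambda-\tilde\lambda)u\psi.$$
Put $\zeta_j=\xi_j-\nu$. Expanding the product in $\hat h$ gives
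$$r=\sum_{q=0}^N\Big(\frac{-1}N\Big)^qe_q\sum_{|\mathcal J|=q}\prod_{j\in\mathcal J}\zeta_j,\qquad e_q(t)=e^{\int_0^t(\lambda-\tilde\lambda)}\Big(1-\frac{\nu(t)}N\Big)^{N-q}.\tag{C.4}$$
Terms belonging to different sets $\mathcal J\subset I_2$ are orthogonal under $E_1$.

By Fubini's theorem, (C.1) and (C.2),
$$E_1\Big|\int_0^Tg\zeta_j\Big|^2\le C_1\int_0^T|H_g|^2b^2,\qquad E_1|\zeta_j(t)|^2\le C_1N\eta^2.\tag{C.5}$$
We claim that, for $q\ge1$,
$$E_1\Big|\int_0^Tg\zeta_1\cdots\zeta_q\Big|^2\le C_1^q\int_{[0,T]^q}\big|H_g(\max_ls_l)\big|^2\prod_lb(s_l)^2\,ds\le C_1^q\,q\,N^q\eta^{2(q-1)}\sigma(g)^2.\tag{C.6}$$
For the first inequality, condition on $\zeta_1,\dots,\zeta_{q-1}$ and apply (C.5) to $g\zeta_1\cdots\zeta_{q-1}$. Then apply the induction hypothesis to $g1_{[s_q,T]}$, whose tail integral at $s$ is $H_g(\max\{s,s_q\})$. For the second inequality, split the integral according to which coordinate is largest.

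*Step 3: the factors $e_q$.* By (C.2), $|\nu'|\le Cb\delta$ and $|\nu|\le2T\le N/2$ for large $n$. Also $e_q(0)=1$ and
$$\frac{e_q'}{e_q}=(\lambda-\tilde\lambda)(1-u\psi)+\nu'\,\frac{q-\nu}{N-\nu}.$$
Since $b\delta T/N\le b^2\delta^2+T^2/N^2$ and $T^2=O(N)$, we obtain
$$|e_q'/e_q|\le(q+1)\omega,\qquad \omega=Cb^2(\delta^2+N^{-1}).$$
Let $\Gamma^2=N\int_0^T\omega^2/b^2$. Then $E[\Gamma^2]\le C\eta^2$, so $\Gamma=O_p(\eta)$. By the Cauchy-Schwarz inequality,
$$\int_0^T\omega\le\Gamma\eta,\qquad \int_0^T|H_g|\omega\le\Gamma\sigma(g).$$
With $x_q=(q+1)\Gamma\eta$, it follows that $|e_q|\le e^{x_q}$ and $|e_q-1|\le x_qe^{x_q}$. Integration by parts gives
$$\Big|\int_s^Tg(e_q-1)\Big|\le|H_g(s)||e_q(s)-1|+(q+1)e^{x_q}\Gamma\sigma(g).\tag{C.7}$$
Therefore
$$\sigma(g(e_q-1))\le2x_qe^{x_q}\sigma(g),\qquad \sigma(ge_q)\le e^{3x_q}\sigma(g).\tag{C.8}$$

*Step 4: conclusion.* Let $Q_q$ be the integral of $g$ against the $q$th term of (C.4). By (C.7) with $s=0$ and $q=0$,
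$$Q_0-\int_0^Tg=O_p(\eta\sigma(g)).$$
Orthogonality, (C.6), (C.8) and $\binom Nq\le N^q/q!$ give
$$E_1\Big|\sum_{q\ge2}Q_q\Big|^2\le\sigma(g)^2\sum_{q\ge2}\frac{C_1^q\eta^{2(q-1)}e^{6x_q}}{(q-1)!}=O_p(\eta^2\sigma(g)^2).$$
By (C.5) and (C.8),
$$Q_1=-\frac1N\sum_j\int_0^Tg\zeta_j+O_p(\eta^2\sigma(g)).$$
The variable $\int g\zeta_j$ is the centred version of $\int H_gu\{iA_j-\tilde\lambda B_j\}e^{isD_j}ds$. By (C.1) and (C.3), replacing $(u,\tilde\lambda)$ by $(\psi^+,\lambda)$ changes the centred average by $O_p(\delta_*\sigma(g))$. This proves (i).

For (ii), (C.4) and (C.5) give
$$\sup_{t\le T}E_1|r(t)-e_0(t)|^2\le\sum_{q\ge1}\frac{e^{2x_q}(C_1\eta^2)^q}{q!}=O_p(\eta^2).$$
Since $\sup|e_0-1|=O_p(\eta^2)$, the claim follows by integrating over $t$ and applying Markov's inequality conditionally on $I_1$. ∎

**Lemma 2.** *Under Assumptions M and OS (3), $\int_{|t|\ge S}|F(t)|^2dt\le CS^{1-2m}$ for all $S\ge1$.*

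*Proof.* Take a Schwartz function $K_*$ whose Fourier transform equals one near zero and is supported in $[-1/4,1/4]$. Let $\beta_S$ be the convolution of $\beta$ with $SK_*(S\,\cdot)$. All moments of $K_*$ of positive order vanish. Assumption M (2) therefore implies that $\beta_S$ and $\beta_S'$ are bounded by $C$, and that $\beta-\beta_S$ is bounded by $CS^{-p}$ and has Lipschitz constant at most $CS^{1-p}$.

The function
$$\bar\beta_S(x)=\frac{\beta_S(x)-\beta_S(0)}x=\int_0^1\beta_S'(sx)ds$$
is bounded by $C$ and square integrable, and its Fourier transform is supported in $[-S/4,S/4]$. Furthermore,
$$|\bar\beta(x)-\bar\beta_S(x)|\le C\min\{S^{1-p},S^{-p}/|x|\},$$
so $\|\bar\beta-\bar\beta_S\|_2^2\le CS^{1-2p}$.

Define $M_S$ by $M_S^{\rm ft}=M^{\rm ft}1_{[-S/2,S/2]}$. Since $M$ is square integrable, Assumption OS (3) gives $\|M-M_S\|_2^2\le CS^{1-2m}$. The Fourier transform of $M_S\bar\beta_S$ vanishes for $|t|\ge S$, and
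$$M\bar\beta-M_S\bar\beta_S=M(\bar\beta-\bar\beta_S)+(M-M_S)\bar\beta_S.$$
As $M$ and $\bar\beta_S$ are bounded and $m\le p$, the right side has squared $L^2$ norm at most $CS^{1-2m}$. Plancherel's identity gives the result. ∎

## REFERENCES

[1] Belomestny, D. and A. Goldenshluger (2021) Density deconvolution under general assumptions on the distribution of measurement errors, *Annals of Statistics*, 49, 615-649.

[2] Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and P. Fearnhead (2006) Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes, *Journal of the Royal Statistical Society*, B 68, 333-382.

[3] Bickel, P. J. (1982) On adaptive estimation, *Annals of Statistics*, 10, 647-671.

[4] Capitao-Miniconi, J., Gassiat, É. and L. Lehéricy (2025) Deconvolution of repeated measurements corrupted by unknown noise, *Electronic Journal of Statistics*, 19, 4141-4173.

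[5] Chen, L. and M. Zhang (2025) Faster uniform convergence rates for deconvolution estimators from repeated measurements, *Econometric Theory*, 41, 1196-1228.

[6] Comte, F. and J. Kappus (2015) Density deconvolution from repeated measurements without symmetry assumption on the errors, *Journal of Multivariate Analysis*, 140, 31-46.

[7] Delaigle, A., Fan, J. and R. J. Carroll (2009) A design-adaptive local polynomial estimator for the errors-in-variables problem, *Journal of the American Statistical Association*, 104, 348-359.

[8] Delaigle, A., Hall, P. and A. Meister (2008) On deconvolution with repeated measurements, *Annals of Statistics*, 36, 665-685.

[9] Dong, H., Otsu, T. and L. Taylor (2019) Estimation of varying coefficient models with measurement error, Working paper. Theorem numbers refer to this version.

[10] Evdokimov, K. and H. White (2012) Some extensions of a lemma of Kotlarski, *Econometric Theory*, 28, 925-932.

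[11] Fan, J. and Y. K. Truong (1993) Nonparametric regression with errors in variables, *Annals of Statistics*, 21, 1900-1925.

[12] Hastie, T. and R. Tibshirani (1993) Varying-coefficient models, *Journal of the Royal Statistical Society*, B 55, 757-779.

[13] Ibragimov, R. and U. K. Müller (2010) t-statistic based correlation and heterogeneity robust inference, *Journal of Business & Economic Statistics*, 28, 453-468.

[14] Kato, K. and Y. Sasaki (2019) Uniform confidence bands for nonparametric errors-in-variables regression, *Journal of Econometrics*, 213, 516-555.

[15] Kotlarski, I. (1967) On characterizing the gamma and the normal distribution, *Pacific Journal of Mathematics*, 20, 69-76.

[16] Kurisu, D. and T. Otsu (2022a) On the uniform convergence of deconvolution estimators from repeated measurements, *Econometric Theory*, 38, 172-193.

[17] Kurisu, D. and T. Otsu (2022b) On linearization of nonparametric deconvolution estimators for repeated measurements model, *Journal of Multivariate Analysis*, 189, 104921.

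[18] Li, T. and Q. Vuong (1998) Nonparametric estimation of the measurement error model using multiple indicators, *Journal of Multivariate Analysis*, 65, 139-165.

[19] Schennach, S. M. (2004) Nonparametric regression in the presence of measurement error, *Econometric Theory*, 20, 1046-1093.
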